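# The Douglas–Rachford algorithm for two convex sets is universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford (DR) algorithm for the convex feasibility problem iterates a firmly nonexpansive operator, so it is an instance of the proximal point algorithm. We prove a converse. For every firmly nonexpansive operator with a fixed point, we construct a closed convex cone and a closed linear subspace whose DR iterates follow the iterates of that operator, step by step and for all time, with an arbitrarily small uniform error on bounded sets. Each individual orbit can even be recovered exactly, by dividing one component of a DR orbit by a scalar component. We also show that the unrestricted DR algorithm of Barshad, Gibali and Reich, applied to only two sets, follows the unrestricted products of any finite family of averaged operators with a common fixed point. Consequently, questions on weak convergence and worst-case rates for general operators reduce to feasibility problems with one cone and one subspace.

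## 1. Preliminaries

All Hilbert spaces are real, their products carry the usual Hilbert norm, and $\mathbb N=\{0,1,2,\dots\}$. For a nonempty, closed and convex subset $C$ of a Hilbert space, $P_C$ is the metric projection onto $C$ and $\mathcal R_C:=2P_C-\mathrm{Id}$ is the reflection in $C$. In a product $E\times E$, we write $\Delta:=\{(a,a)\mid a\in E\}$ for the diagonal, so that $\mathcal R_\Delta(a,b)=(b,a)$. Affine isometries are not assumed to be onto.

**Definition 1.1.** Let $D$ be a nonempty subset of a Hilbert space $\mathcal H$. An operator $T:D\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if
$$\langle Tx-Ty,(x-Tx)-(y-Ty)\rangle\ge0\qquad\text{for all }x,y\in D.$$
It is *averaged* if $T=(1-\alpha)\mathrm{Id}+\alpha N$ for some $\alpha\in(0,1)$ and some nonexpansive $N$.

**Remark 1.2.** An operator $T$ is firmly nonexpansive if and only if $2T-\mathrm{Id}$ is nonexpansive. If, in addition, $T0=0$, then
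$$0\le\langle Tx,x-Tx\rangle\le\tfrac14\|x\|^2\quad\text{and}\quad\|Tx\|^2+\|x-Tx\|^2\le\|x\|^2.\tag{1.1}$$
The firmly nonexpansive operators defined on all of $\mathcal H$ are precisely the resolvents of maximally monotone operators [5]. Their orbits are therefore the sequences generated by the proximal point algorithm with a constant step size.

Our proofs use the following two classical facts.

**Theorem 1.3.** *Let $C\subset\mathcal H$ be nonempty, closed and convex. Then $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for every $y\in C$.*

*Proof.* See Chapter 3 of [5]. ∎

**Theorem 1.4.** *Every firmly nonexpansive operator $T:D\to\mathcal H$ has a firmly nonexpansive extension to $\mathcal H$.*

*Proof.* Apply the Kirszbraun–Valentine theorem [20] to $2T-\mathrm{Id}$. ∎

## 2. Introduction

The convex feasibility problem asks for a common point of given closed and convex sets. For two sets, one of the standard methods is the DR algorithm, in the form due to Lions and Mercier [17]. Versions for more sets were developed by Borwein and Tam [9], by Censor and Mansour [12], and by Aragón Artacho, Censor and Gibali [2]. The following operator was introduced in [12].

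**Definition 2.1.** The *$r$-set DR operator* of nonempty, closed and convex sets $C_1,\dots,C_r$ is
$$\mathcal T_{C_1,\dots,C_r}:=\tfrac12\left(\mathrm{Id}+\mathcal R_{C_r}\cdots\mathcal R_{C_1}\right).$$

The classical DR algorithm iterates $\mathcal T_{C_1,C_2}$. Barshad, Gibali and Reich [4] proposed a more general scheme. Given finitely many sets $C_i$, a mapping $f$ from $\mathbb N$ onto their index set, and an integer $r>1$, their *unrestricted DR algorithm* is
$$x_{n+1}:=S_nx_n,\qquad S_n:=\mathcal T_{C_{f((r-1)n)},\,C_{f((r-1)n+1)},\,\dots,\,C_{f((r-1)(n+1))}}.\tag{2.1}$$
Thus the last set of each block is also the first set of the next one. They proved that $\{x_n\}$ converges weakly when the sets have a common point and the sequence of blocks is quasi-periodic.

In their proof, the geometry of the sets serves to identify fixed points. Convergence itself comes from the fact that each $S_n$ is averaged, combined with the work of Dye and Reich [13] on *unrestricted products* $T_{h(n)}\cdots T_{h(0)}$. Dye and Reich established weak convergence of such products for two strongly nonexpansive (in particular, averaged) operators with a common fixed point, and for finitely many such operators when $h$ is quasi-periodic. The case of more than two operators and an arbitrary $h$ is recorded as a question in [4]. Similarly, Eckstein and Bertsekas [14] derived the convergence of the classical DR algorithm from that of the proximal point algorithm.

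We ask how much information these reductions discard. Do operators built from reflections in convex sets behave better than general firmly nonexpansive or averaged operators?

For DR splitting of general monotone operators the answer is trivially negative, since one of the two operators may be zero. For sets there is a real obstacle: a reflection in a cone, for instance, preserves the norm. Bùi and Combettes [10] showed that DR splitting need not converge strongly, but the corresponding question for two sets was settled only in 2026, when Bùi, Luo and Wang [11] analyzed the DR iterates for Hundal's cone and hyperplane. As reported in [8, Section 1], Quan and Patrinos also established the failure of strong convergence for sets, using a Gaussian construction of Bauschke and Tung [7]. Earlier, the DR and proximal point algorithms were compared for a line and an epigraph in [6]. These results concern particular examples. We show that DR operators of one cone and one subspace reproduce the dynamics of *every* firmly nonexpansive operator with a fixed point. We know of no earlier theorem of this kind.

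Several ingredients come from elsewhere.

- Lemma 4.2 is a conical form of Fitzpatrick's representation of monotone operators [15], and we claim no novelty for it.
- The lifting in Lemma 4.3 is the homogeneous model of Andersen and Ye [1]. O'Donoghue [18] and Banjac [3] have applied DR methods to homogeneous models in order to solve complementarity and optimization problems.
- The proof of Theorem 3.2 starts from Schoenberg's Gaussian embedding [19], with the normalization used for a curve in [7].

The new steps are an error estimate which is uniform in time, a correction which makes the Gaussian lift of an arbitrary orbit monotone, and an encoding of finitely many averaged operators by words in two reflections.

Section 3 contains the main results and their consequences. The lemmata are collected in Section 4, and the main results are proved in Section 5.

## 3. Main results

After a translation, any given fixed point may be taken to be the origin. Let $T:\mathcal H\to\mathcal H$ be firmly nonexpansive with $T0=0$, and let $L>0$. Put $e(w):=\langle Tw,w-Tw\rangle$. Let $K_{T,L}$ be the set of all $(a,\alpha,b,\beta)\in(\mathcal H\times\mathbb R)^2$ such that
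$$\langle a,w\rangle+\alpha\Big(L-\frac{e(w)}L\Big)\le\langle b,2Tw-w\rangle+\beta\Big(L+\frac{e(w)}L\Big)\qquad\text{for all }w\in\mathcal H.\tag{3.1}$$
This set is a closed convex cone.

**Theorem 3.1.** *Let $T:\mathcal H\to\mathcal H$ be firmly nonexpansive with $T0=0$, and let $L>0$. Put $K:=K_{T,L}$, $S:=\mathcal T_{K,\Delta}$ and $Jy:=(y,L,0,0)$. Then:*

*(i) A point $y$ is fixed by $T$ if and only if $(y,L,y,L)\in K\cap\Delta$.*

*(ii) For every $y\in\mathcal H$,*
$$\sup_{n\in\mathbb N}\|S^nJy-JT^ny\|\le\frac{2\|y\|^2}{L}.$$

*(iii) The sequence $\{T^ny\}$ converges strongly for every $y\in\mathcal H$ if and only if the sequence $\{S^nJy\}$ converges strongly for every $y\in\mathcal H$.*

Here $J$ is an affine isometry, and $L$ may be taken as large as we wish. For a single orbit, the approximation can be replaced by an identity.

**Theorem 3.2.** *Let $T:\mathcal H\to\mathcal H$ be firmly nonexpansive with $T0=0$, let $L>0$, and let $\|y\|\le L$. Then there exist a Hilbert space $E=\mathcal H\times\mathbb R\times F$, a closed convex cone $K\subset E\times E$ and an orbit $\{(z_n,0)\}_{n=0}^\infty$ of $\mathcal T_{K,\Delta}$ such that*
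$$z_n=(\tau_nT^ny,\ \tau_nL,\ g_n)\qquad\text{for all }n\in\mathbb N,$$
*where*
$$\exp\Big(-\frac{\|y\|^2}{2L^2}\Big)=\tau_0\le\tau_1\le\dots\le1\quad\text{and}\quad\|g_n\|\le\frac{140\|y\|^2}{L}.$$
*In particular, $T^ny$ equals $L$ times the quotient of the first two components of $z_n$.*

The third theorem concerns algorithm (2.1). Neither the two sets nor the integer $r$ depends on the order in which the operators are applied.

**Theorem 3.3.** *Let $T_1,\dots,T_m:\mathcal H\to\mathcal H$ be averaged operators with a common fixed point, let $B\subset\mathcal H$ be bounded, and let $\varepsilon>0$. Then there exist a Hilbert space $\mathcal G$, a closed linear subspace $C_1\subset\mathcal G$, a closed convex cone $C_2\subset\mathcal G$, an affine isometry $J:\mathcal H\to\mathcal G$, and integers $r>1$ and $k\ge1$ with the following property.*

*For every $h:\mathbb N\to\{1,\dots,m\}$ there is a mapping $f$ from $\mathbb N$ onto $\{1,2\}$ such that, for every $y\in B$, the sequence (2.1) with $x_0=Jy$ satisfies*
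$$\|x_{kn}-JT_{h(n-1)}\cdots T_{h(0)}y\|\le\varepsilon\qquad\text{for all }n\ge1.$$

*If all the $T_i$ are firmly nonexpansive, one may take $k=1$ and $r=2m+5$.*

It follows that the question recorded in [4], when posed for averaged operators, is equivalent to the two-set case of the convergence problem for (2.1).

**Corollary 3.4.** *The following statements are equivalent.*

*(i) In some Hilbert space, an unrestricted product of finitely many averaged operators with a common fixed point fails to converge weakly at some point.*

*(ii) In some Hilbert space, a sequence (2.1) for two sets, one a closed linear subspace and the other a closed convex cone, fails to converge weakly.*

Next, fix $n\ge1$ and real coefficients $\beta_{kj}$, and consider the scheme
$$y_{k+1}:=y_0-\sum_{j=0}^k\beta_{kj}(y_j-Ty_j),\qquad 0\le k<n.\tag{3.2}$$
Relaxed, inertial and Halpern iterations with prescribed parameters all have this form.

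**Corollary 3.5.** *Let $c\ge0$. Suppose that (3.2) satisfies*
$$\|y_n-Ty_n\|\le c\|y_0-y_*\|\qquad\text{for all }y_0\text{ and all }y_*\in\operatorname{Fix}(T)$$
*whenever $T$ is the DR operator of a closed convex cone and a closed linear subspace of a Hilbert space. Then the same bound holds for every firmly nonexpansive operator on a Hilbert space.*

**Remark 3.6.**

(a) If $\dim\mathcal H=d<\infty$, then the sets in Theorem 3.1 lie in $\mathbb R^{2d+2}$. The space constructed for Theorem 3.3 is then finite dimensional as well.

(b) The errors in Theorems 3.1 and 3.3 (with $k=1$) cannot be removed by choosing other cones, however many are used. Take $Ty=y/2$ on $\mathbb R$, and suppose that $\mathcal T_{C_1,\dots,C_r}Jy=JTy$ on $[-1,1]$ for closed convex cones $C_i$ and an affine isometry $J$. Then $\mathcal R_{C_r}\cdots\mathcal R_{C_1}Jy=J0$. Reflections in cones preserve the norm, so $\|Jy\|$ is constant on $[-1,1]$, which is impossible.

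(c) Apply Theorem 3.1(iii) to the example of Genel and Lindenstrauss [16], extended by Theorem 1.4. This gives at once a DR sequence for a cone and a subspace which does not converge strongly. The example in [11] has the additional features that the subspace is a hyperplane and the intersection is a singleton. Likewise, Theorem 3.1(ii) with large $L$, applied to [7, Example 7.4], gives a DR sequence whose Cesàro means do not converge strongly.

(d) The method of alternating projections is not universal in this sense. For two intersecting sets, the distance between its iterates and their Cesàro means tends to zero [8, Theorem 3.1]. On the other hand, some firmly nonexpansive operator has an orbit which stays away from $0$ while its means tend to $0$ [7, Example 7.7]. No isometric copy of that orbit can be followed by alternating projections with a sufficiently small uniform error.

(e) The cone in Theorem 3.2 depends on the orbit. We do not know whether the factors $\tau_n$ can always be made constant.

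## 4. Auxiliary results

We begin with a criterion for prescribing values of a reflection.

**Lemma 4.1.** *Let $X$ be a Hilbert space, and let $\Gamma\subset X\times X$ satisfy*
$$\|a\|=\|b\|\quad\text{and}\quad\langle a-b,c+d\rangle\le0\qquad\text{for all }(a,b),(c,d)\in\Gamma.$$
*Let $K:=\{y\in X\mid\langle a-b,y\rangle\le0\text{ for all }(a,b)\in\Gamma\}$. Then $\mathcal R_Ka=b$ for every $(a,b)\in\Gamma$.*

*Proof.* The set $K$ is a closed convex cone, and it contains $p:=(a+b)/2$ by assumption. For $y\in K$,
$$\langle a-p,y-p\rangle=\tfrac12\langle a-b,y\rangle-\tfrac14\left(\|a\|^2-\|b\|^2\right)\le0.$$
By Theorem 1.3, $P_Ka=p$. ∎

Let $E$ be a Hilbert space. We call a set $M\subset E\times E$ *orthogonally monotone* if
$$\langle p,u\rangle=0\quad\text{and}\quad\langle p-q,u-v\rangle\ge0\qquad\text{for all }(p,u),(q,v)\in M.$$
Given the first condition, the second one says that $\langle p,v\rangle+\langle q,u\rangle\le0$. Hence
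$$\|p+u\|=\|p-u\|\quad\text{and}\quad\langle p+u,q+v\rangle\le\langle p-u,q-v\rangle.\tag{4.1}$$

**Lemma 4.2.** *Let $M\subset E\times E$ be orthogonally monotone, and put*
$$K(M):=\{(a,b)\in E\times E\mid\langle a,p+u\rangle\le\langle b,p-u\rangle\text{ for all }(p,u)\in M\}.$$
*Then $\mathcal T_{K(M),\Delta}(p+u,0)=(p,0)$ for every $(p,u)\in M$.*

*Proof.* By (4.1), the pairs $\big((p+u,0),(0,p-u)\big)$ satisfy the assumptions of Lemma 4.1 in $X=E\times E$. The associated cone is $K(M)$. Thus $\mathcal R_\Delta\mathcal R_{K(M)}(p+u,0)=(p-u,0)$, and averaging with $(p+u,0)$ gives the result. ∎

The next lemma uses one additional coordinate to produce orthogonality.

**Lemma 4.3.** *Let $T:\mathcal H\to\mathcal H$ be firmly nonexpansive with $T0=0$, let $L>0$, and put $\Omega:=\mathcal H\times(0,\infty)$. There is a mapping $\widehat T:\Omega\to\Omega$ such that*
$$\mathcal T_{K_{T,L},\Delta}(z,0)=(\widehat Tz,0)\qquad\text{for all }z\in\Omega.$$
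*If $\widehat T(x,t)=(x',t')$, then*
$$t'\ge t,\qquad x'=\frac{t'}L\,T\Big(\frac{Lx}{t'}\Big),\qquad\|x'\|^2+t'^2\le\|x\|^2+t^2.\tag{4.2}$$
*Moreover, $N:=2\widehat T-\mathrm{Id}$ satisfies, for all $z,w\in\Omega$,*
$$\|Nz\|=\|z\|\quad\text{and}\quad\langle z,w\rangle\le\langle Nz,Nw\rangle.\tag{4.3}$$

*Proof.* For $y\in\mathcal H$ and $s>0$, define two vectors in $\mathcal H\times\mathbb R$ by
$$p(y,s):=s\,(Ty,L),\qquad u(y,s):=s\Big(y-Ty,-\frac{e(y)}L\Big).$$
They are orthogonal by the definition of $e$. In addition,
$$\langle p(y,s),u(\tilde y,\tilde s)\rangle+\langle p(\tilde y,\tilde s),u(y,s)\rangle=-s\tilde s\,\langle Ty-T\tilde y,(y-Ty)-(\tilde y-T\tilde y)\rangle\le0.$$
So the set $M$ of all pairs $(p(y,s),u(y,s))$ is orthogonally monotone. By (3.1), $K(M)=K_{T,L}$.

Let $z=(x,t)\in\Omega$. The function $\varphi(s):=sL-s\,e(x/s)/L$ is continuous on $(0,\infty)$, and (1.1) gives
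$$sL-\frac{\|x\|^2}{4sL}\le\varphi(s)\le sL.$$
Hence $\varphi(s)=t$ for some $s\ge t/L$. For $p:=p(x/s,s)$ and $u:=u(x/s,s)$, we then have $z=p+u$. Lemma 4.2 yields the first assertion with $\widehat Tz=p=(sT(x/s),sL)$. This formula and the orthogonality of $p$ and $u$ imply (4.2). Since $Nz=p-u$, (4.3) follows from (4.1). ∎

Each application of $\widehat T$ introduces an error. This error is controlled by the increase of the last coordinate, whose total increase is small.

**Lemma 4.4.** *Let $L>0$, and let $T_n:\mathcal H\to\mathcal H$, $n\in\mathbb N$, be firmly nonexpansive with $T_n0=0$. Given $(x_0,t_0)\in\Omega$, put*
$$(x_{n+1},t_{n+1}):=\widehat T_n(x_n,t_n),\qquad\xi_n:=\frac{Lx_n}{t_n},\qquad y_0:=\xi_0,\qquad y_{n+1}:=T_ny_n.$$
*Then, for all $n\in\mathbb N$,*
$$\|\xi_n-y_n\|\le\Big(1-\frac{t_0}{t_n}\Big)\|\xi_0\|.\tag{4.4}$$
*If $t_0=L$, then also*
$$\|(x_n,t_n)-(y_n,L)\|\le\frac{2\|x_0\|^2}L.\tag{4.5}$$

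*Proof.* By (4.2), the sequence $\{t_n\}$ is nondecreasing and $\xi_{n+1}=T_n(t_n\xi_n/t_{n+1})$. Therefore $\{t_n\|\xi_n\|\}$ is nonincreasing, and
$$\|\xi_{n+1}-y_{n+1}\|\le\|\xi_n-y_n\|+\Big(1-\frac{t_n}{t_{n+1}}\Big)\|\xi_n\|\le\|\xi_n-y_n\|+t_0\|\xi_0\|\Big(\frac1{t_n}-\frac1{t_{n+1}}\Big).$$
Summation gives (4.4).

Now let $t_0=L$ and $\eta:=\|x_0\|/L$. By (4.2), $t_n\le L\sqrt{1+\eta^2}$. Thus
$$0\le t_n-L\le\tfrac12\eta\|x_0\|\quad\text{and}\quad1-\frac L{t_n}\le\min\Big\{1,\frac{\eta^2}2\Big\}\le\frac\eta{\sqrt2}.$$
Since $\|x_n\|\le\|x_0\|$, we have $\|x_n-\xi_n\|\le(1-L/t_n)\|x_0\|$. Together with (4.4), this gives $\|x_n-y_n\|\le\sqrt2\,\eta\|x_0\|$. So the left-hand side of (4.5) is at most $\frac32\eta\|x_0\|$. ∎

For Theorem 3.2 we need some notation. A sequence $z=\{z_n\}$ in a Hilbert space has *orthogonal steps* if $\langle z_{n+1},z_n-z_{n+1}\rangle=0$ for all $n$. The norms of such a sequence are nonincreasing. For any sequence $z$ and any $n<l$, put
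$$\sigma_z(n,l):=\langle z_{n+1}-z_{l+1},\,(z_n-z_{n+1})-(z_l-z_{l+1})\rangle.$$
This quantity is additive under orthogonal direct sums. The set $\{(z_{n+1},z_n-z_{n+1})\mid n\in\mathbb N\}$ is orthogonally monotone precisely when $z$ has orthogonal steps and $\sigma_z\ge0$.

**Lemma 4.5.** *Let $N$ range over $\{1,2,4,8,\dots\}$, and let $c_N\ge0$ satisfy $\sum_NNc_N<\infty$. Then some Hilbert space contains a sequence $w$ with orthogonal steps such that $\|w_n\|^2\le1200\sum_NNc_N$ for all $n$, and*
$$\sigma_w(n,l)\ge c_N\min\Big\{1,\frac{(l-n)^2}N\Big\}\qquad\text{whenever }n<l\text{ and }N\le l<2N.$$

*Proof.* We may assume that some $c_N$ is positive. Regard $L^2([0,1];\mathbb C)$ as a real Hilbert space. For a fixed $N$, put
$$q:=1-\frac1{2N},\qquad\lambda(\omega):=q\exp\Big(\frac{i\omega}{2\sqrt N}\Big),\qquad b^N_n:=\lambda^n.$$
The function $\kappa:=\operatorname{Re}\big(\bar\lambda(1-\lambda)\big)$ satisfies
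$$\kappa(\omega)=q\Big(\cos\frac\omega{2\sqrt N}-q\Big)\ge\frac12\Big(\frac1{2N}-\frac1{8N}\Big)=\frac3{16N}.$$
Direct calculation gives
$$\langle b^N_{n+1},b^N_n-b^N_{n+1}\rangle=q^{2n}\int_0^1\kappa,\qquad\sigma_{b^N}(n,l)=\int_0^1\kappa\,|\lambda^n-\lambda^l|^2\ge0.\tag{4.6}$$

Let $n<l<2N$ and $\beta:=(l-n)/(2\sqrt N)$. Bernoulli's inequality gives $q^{n+l}\ge q^{4N}\ge1/16$. We also have
$$|\lambda(\omega)^n-\lambda(\omega)^l|^2\ge2q^{n+l}(1-\cos\beta\omega)\quad\text{and}\quad1-\frac{\sin\beta}\beta\ge\frac17\min\{1,\beta^2\}.$$
Consequently,
$$\sigma_{b^N}(n,l)\ge\frac3{16N}\cdot\frac18\cdot\frac1{28}\min\Big\{1,\frac{(l-n)^2}N\Big\}\ge\frac1{1200N}\min\Big\{1,\frac{(l-n)^2}N\Big\}.$$
Put $b_n:=\bigoplus_N\sqrt{1200Nc_N}\,b_n^N$. Then $\sigma_b$ satisfies the required lower bound, and $\|b_0\|^2=1200\sum_NNc_N$.

It remains to make the steps orthogonal. By (4.6), the numbers $\delta_n:=\langle b_{n+1},b_n-b_{n+1}\rangle$ are positive and nonincreasing. Put $t_0:=0$, and let $t_{n+1}>t_n$ be the positive solution of
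$$t_{n+1}(t_{n+1}-t_n)=\delta_n.$$
Then $w_n:=(b_n,t_n)$ has orthogonal steps, so $\|w_n\|\le\|w_0\|=\|b_0\|$. The increments $t_{n+1}-t_n=\delta_n/t_{n+1}$ are nonincreasing. Hence
$$\sigma_t(n,l)=(t_{l+1}-t_{n+1})\big((t_{n+1}-t_n)-(t_{l+1}-t_l)\big)\ge0,$$
and $\sigma_w=\sigma_b+\sigma_t\ge\sigma_b$. ∎

In the following lemma, the number of consecutive reflections in one cone determines which operator is applied by the reflection in a second cone.

**Lemma 4.6.** *Let $Z$ be a subset of a Hilbert space $E$, and suppose that $0<c\le\langle z,w\rangle\le C$ for all $z,w\in Z$. Let $N_1,\dots,N_m:Z\to Z$ each satisfy (4.3) on $Z$. Put $X:=\mathbb R^2\times E^{2m+1}$. Then there exist closed convex cones $K',K''\subset X$ and an affine isometry $I:E\to X$ such that*
$$\mathcal R_{K''}\mathcal R_{K'}^{2i}Iz=IN_iz\qquad\text{for all }z\in Z\text{ and }i=1,\dots,m.$$

*Proof.* Choose $\alpha>0$ so small that $4m\alpha\le\pi/12$ and $16m^2\alpha^2C/\sin2\alpha\le c$. Put $\Lambda:=(C/\sin2\alpha)^{1/2}$. For $k=0,\dots,2m$, define
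$$\theta_k:=\frac\pi4+2k\alpha\in\Big[\frac\pi4,\frac\pi3\Big],\qquad a_k:=\Lambda\big(\sin\theta_k,(-1)^k\cos\theta_k\big).$$
Let $z^{(k)}\in E^{2m+1}$ have $z$ in position $k$ and zeros elsewhere. Put $I_kz:=(a_k,z^{(k)})$ and $I:=I_0$.

We first apply Lemma 4.1 to the pairs $(I_kz,I_{k+1}z)$, where $0\le k<2m$ and $z\in Z$. The two members of each pair have equal norms. Furthermore,
$$a_k-a_{k+1}=2\Lambda\cos(\theta_k+\alpha)\big(-\sin\alpha,(-1)^k\cos\alpha\big),$$
$$a_l+a_{l+1}=2\Lambda\sin(\theta_l+\alpha)\big(\cos\alpha,(-1)^l\sin\alpha\big).$$
If $k-l$ is even, these two vectors are orthogonal. If $k-l$ is odd, their inner product equals
$$-4\Lambda^2\cos(\theta_k+\alpha)\sin(\theta_l+\alpha)\sin2\alpha\le-\Lambda^2\sin2\alpha=-C.$$
In terms of the Kronecker symbol, the remaining coordinates contribute
$$\langle z^{(k)}-z^{(k+1)},w^{(l)}+w^{(l+1)}\rangle=(\delta_{k,l+1}-\delta_{k+1,l})\langle z,w\rangle.$$
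This vanishes when $k-l$ is even, and it never exceeds $C$. So $\langle I_kz-I_{k+1}z,I_lw+I_{l+1}w\rangle\le0$ in both cases. Lemma 4.1 provides a cone $K'$ with $\mathcal R_{K'}I_kz=I_{k+1}z$.

Next consider the pairs $(I_{2i}z,I_0N_iz)$, where $1\le i\le m$ and $z\in Z$. Again the two members of each pair have equal norms. Since $\|a_{2i}\|=\|a_0\|$,
$$\langle I_{2i}z-I_0N_iz,\ I_{2j}w+I_0N_jw\rangle=\langle a_{2i}-a_0,a_{2j}-a_{2i}\rangle+\delta_{i,j}\langle z,w\rangle-\langle N_iz,N_jw\rangle.$$
For $i=j$, this is nonpositive by (4.3). The points $a_0,a_2,\dots,a_{2m}$ lie on a circular arc of length $4m\alpha\Lambda$, so for $i\ne j$ the expression is at most $(4m\alpha\Lambda)^2-c\le0$. Lemma 4.1 now provides a cone $K''$ with $\mathcal R_{K''}I_{2i}z=I_0N_iz$, and the result follows. ∎

The last lemma reduces averaged operators to firmly nonexpansive ones.

**Lemma 4.7.** *Let $T:\mathcal H\to\mathcal H$ be averaged with $T0=0$. For every sufficiently large $k$, there are firmly nonexpansive operators $F_1,\dots,F_k$ on $\mathcal H\times\mathcal H$ which fix the origin and satisfy*
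$$F_k\cdots F_1(x,0)=(Tx,0)\qquad\text{for all }x\in\mathcal H.$$

*Proof.* Write $T=(1-\alpha)\mathrm{Id}+\alpha N$ as in Definition 1.1. For all sufficiently large $k\ge3$, we have $\lambda:=1+\cos^k(\pi/k)\ge2\alpha$. Then
$$U:=\frac{\mathrm{Id}-T}\lambda=\frac{2\alpha}\lambda\cdot\frac{\mathrm{Id}-N}2$$
is firmly nonexpansive, and $U0=0$. Put $\zeta:=\cos(\pi/k)\,e^{i\pi/k}$ and, for $0\le j\le k$,
$$\Phi_j(x):=\big(x-Ux+(\operatorname{Re}\zeta^j)Ux,\ (\operatorname{Im}\zeta^j)Ux\big).$$
We have $\Phi_0(x)=(x,0)$. Since $\zeta^k=1-\lambda$, we also have $\Phi_k(x)=(Tx,0)$.

Given $x,x'\in\mathcal H$, put $b:=Ux-Ux'$, $a:=x-x'-b$ and $D_j:=\Phi_j(x)-\Phi_j(x')$. Then $\langle a,b\rangle\ge0$. Using $\zeta^{j-1}-\zeta^j=-i\tan(\pi/k)\zeta^j$, we obtain, for $1\le j\le k$,
$$\begin{aligned}\langle D_j,D_{j-1}-D_j\rangle&=\operatorname{Re}(\zeta^{j-1}-\zeta^j)\langle a,b\rangle+\operatorname{Re}\big(\overline{\zeta^j}(\zeta^{j-1}-\zeta^j)\big)\|b\|^2\\&=\tan(\pi/k)(\operatorname{Im}\zeta^j)\langle a,b\rangle\ge0.\end{aligned}$$
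In particular, $D_{j-1}=0$ implies $D_j=0$. Thus $\Phi_{j-1}(x)\mapsto\Phi_j(x)$ is a well-defined firmly nonexpansive operator on $\Phi_{j-1}(\mathcal H)$, and it fixes the origin. Let $F_j$ be an extension given by Theorem 1.4. ∎

## 5. Proofs of the main results

**Proof of Theorem 3.1.** (i) By (3.1), $(y,L,y,L)\in K$ if and only if
$$\langle y-Tw,w-Tw\rangle\le0\qquad\text{for all }w\in\mathcal H.$$
If $Ty=y$, this holds because $T$ is firmly nonexpansive. Conversely, the choice $w=y$ gives $Ty=y$.

(ii) By Lemma 4.3, $S^nJy=(\widehat T^n(y,L),0)$. Apply (4.5) with $T_n=T$.

(iii) Suppose that every orbit of $T$ converges strongly. Write $(x_n,t_n):=\widehat T^n(y,L)$ and $\xi_n:=Lx_n/t_n$. By (4.2), $t_n$ increases to a finite limit $t_\infty$, and $\|\xi_n\|\le\|y\|$. Applying (4.4) from time $k$ onwards, we get
$$\sup_n\|\xi_{k+n}-T^n\xi_k\|\le\Big(1-\frac{t_k}{t_\infty}\Big)\|y\|.$$
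The right-hand side tends to $0$ as $k\to\infty$, and each sequence $\{T^n\xi_k\}_{n=0}^\infty$ converges. Hence $\{\xi_n\}$ is a Cauchy sequence, and $\{(x_n,t_n)\}$ converges strongly.

Conversely, suppose that $\{S^nJy\}$ converges strongly for every $y$. Let $y_n:=T^ny$. The norms $\|y_n\|$ decrease to some $\rho\ge0$. Fix $k$, and put
$$a:=\|y_k\|,\quad\delta:=a-\rho,\quad(x_n,t_n):=\widehat T^n(y_k,L),\quad\theta_n:=t_n/L,\quad\xi_n:=x_n/\theta_n.$$
By (4.4), $\|\xi_n-y_{k+n}\|\le(1-1/\theta_n)a$. Therefore
$$\|x_n\|\ge\theta_n\rho-(\theta_n-1)a=a-\theta_n\delta.$$
Whatever the sign of the right-hand side, it follows that $\|x_n\|^2\ge a^2-2a\theta_n\delta$. Now (4.2) gives $L^2(\theta_n^2-1)\le2a\theta_n\delta$. Since $\theta_n\ge1$,
$$1-\frac1{\theta_n}\le\theta_n-\frac1{\theta_n}\le\frac{2a\delta}{L^2}.$$
Thus
$$\sup_n\|\xi_n-y_{k+n}\|\le\frac{2\|y\|^2}{L^2}\big(\|y_k\|-\rho\big).$$
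For each $k$, the sequence $\{\xi_n\}$ converges strongly by assumption. The bound tends to $0$ as $k\to\infty$, so $\{y_n\}$ is a Cauchy sequence. ∎

**Proof of Theorem 3.2.** DR operators of cones are positively homogeneous. After replacing $T$ by $x\mapsto T(Lx)/L$ and $y$ by $y/L$, we may therefore assume that $L=1$ and $\eta:=\|y\|\le1$.

Put $y_n:=T^ny$ and $u_n:=y_n-y_{n+1}$. The norms $\|u_n\|$ are nonincreasing, so (1.1) yields
$$\|y_{n+1}\|^2+\|u_n\|^2\le\|y_n\|^2,\qquad\sum_{n=0}^\infty\|u_n\|^2\le\eta^2,\qquad\|u_n\|^2\le\frac{\eta^2}{n+1}.\tag{5.1}$$

*The Gaussian lift.* In the Hilbert space $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$, where $\mathcal H^{\otimes0}=\mathbb R$, define
$$\psi(x):=\exp\Big(-\frac{\|x\|^2}2\Big)\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.$$
Then $\langle\psi(x),\psi(x')\rangle=\exp(-\|x-x'\|^2/2)$. Put
$$\rho_n:=\exp\Big(-\frac12\sum_{j<n}\|u_j\|^2\Big),\qquad v_n:=\rho_n\psi(y_n),\qquad\tau_n:=\rho_n\exp\Big(-\frac{\|y_n\|^2}2\Big).$$
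By (5.1), the sequence $\{\tau_n\}$ has the asserted properties. The components of $v_n$ of orders $1$ and $0$ are $\tau_ny_n$ and $\tau_n$. Its remaining components have total squared norm at most
$$1-\exp(-\|y_n\|^2)(1+\|y_n\|^2)\le\eta^4/2.\tag{5.2}$$
Since $\langle v_{n+1},v_n\rangle=\rho_{n+1}^2=\|v_{n+1}\|^2$, the sequence $v$ has orthogonal steps.

*The defect of monotonicity.* Let $n<l$, $d:=y_{n+1}-y_{l+1}$ and $\gamma:=\langle v_{n+1},v_{l+1}\rangle\in(0,1]$. We have $y_{n+1}-y_l=d-u_l$ and $y_n-y_{l+1}=d+u_n$. Therefore
$$\begin{aligned}\sigma_v(n,l)&=2\langle v_{n+1},v_{l+1}\rangle-\langle v_{n+1},v_l\rangle-\langle v_n,v_{l+1}\rangle\\&=\gamma\big(2-\exp\langle d,u_l\rangle-\exp(-\langle d,u_n\rangle)\big).\end{aligned}$$
Put $b:=\langle d,u_l\rangle$, so that $|b|\le2$. Firm nonexpansivity gives $\langle d,u_n\rangle\ge b$. Hence
$$\sigma_v(n,l)\ge2-2\cosh b\ge-2b^2\ge-2\|d\|^2\|u_l\|^2.$$

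We always have $\|d\|\le2\eta$. If $(l-n)^2<l$, then $n+2>l-\sqrt l+2\ge l/2$, and (5.1) gives
$$\|d\|^2\le(l-n)^2\|u_{n+1}\|^2\le\frac{2\eta^2(l-n)^2}l.$$
Thus $\|d\|^2\le4\eta^2\min\{1,(l-n)^2/l\}$ in all cases. If $N$ is the power of $2$ with $N\le l<2N$, we conclude that
$$\sigma_v(n,l)\ge-c_N\min\Big\{1,\frac{(l-n)^2}N\Big\},\qquad\text{where }c_N:=8\eta^2\|u_N\|^2.\tag{5.3}$$

*The correction.* Since $N\|u_N\|^2\le2\sum_{N/2<j\le N}\|u_j\|^2$, (5.1) implies that $\sum_NNc_N\le16\eta^4$. Let $w$ be the sequence given by Lemma 4.5, and put $z_n:=(v_n,w_n)$. Then $z$ has orthogonal steps, and $\sigma_z=\sigma_v+\sigma_w\ge0$ by (5.3). So
$$M:=\{(z_{n+1},z_n-z_{n+1})\mid n\in\mathbb N\}$$
is orthogonally monotone. By Lemma 4.2, $\mathcal T_{K(M),\Delta}(z_n,0)=(z_{n+1},0)$ for all $n$.

Finally, let $g_n$ consist of $w_n$ and the components of $v_n$ of order at least $2$. After reordering the components, $z_n=(\tau_ny_n,\tau_n,g_n)$. By (5.2) and Lemma 4.5,
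$$\|g_n\|^2\le\Big(\frac12+19200\Big)\eta^4\le(140\eta^2)^2.$$
This completes the proof. ∎

**Proof of Theorem 3.3.** A translation can be absorbed into $J$, so we may assume that $T_i0=0$ for all $i$.

Suppose first that all the $T_i$ are firmly nonexpansive. Choose $R>0$ with $\|y\|\le R$ for all $y\in B$, and then $L>R$ with $2R^2/L\le\varepsilon$. In $E:=\mathcal H\times\mathbb R$, consider the convex set
$$Z:=\{(x,t)\mid t\ge L,\ \|x\|^2+t^2\le L^2+R^2\}.$$
It contains $B\times\{L\}$, and $L^2-R^2\le\langle z,w\rangle\le L^2+R^2$ for all $z,w\in Z$.

Let $N_i:=2\widehat T_i-\mathrm{Id}$. By Lemma 4.3, $N_i$ satisfies (4.3) and does not decrease the last coordinate. Hence $N_i(Z)\subset Z$, and by convexity also $\widehat T_i(Z)\subset Z$. Let $X$, $K'$, $K''$ and $I$ be given by Lemma 4.6, and put
$$\mathcal G:=X\times X,\qquad C_1:=\Delta,\qquad C_2:=K'\times K'',\qquad Jy:=(I(y,L),0).$$
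Both cones contain the origin, so for every $x\in X$,
$$\mathcal R_{C_2}(x,0)=(\mathcal R_{K'}x,0)\quad\text{and}\quad\mathcal R_{C_1}\mathcal R_{C_2}\mathcal R_{C_1}(x,0)=(\mathcal R_{K''}x,0).$$

For $i=1,\dots,m$, consider the block of $r:=2m+5$ sets
$$W_i:=\big(\underbrace{C_1,\dots,C_1}_{2(m-i)+2},\ \underbrace{C_2,\dots,C_2}_{2i},\ C_1,\ C_2,\ C_1\big).$$
Since $\mathcal R_{C_1}^2=\mathrm{Id}$, Lemma 4.6 shows that the successive reflections in these sets send $(Iz,0)$ to $(IN_iz,0)$ for each $z\in Z$. As $I$ is affine,
$$\mathcal T_{W_i}(Iz,0)=(I\widehat T_iz,0)\qquad\text{for all }z\in Z.$$

Every block begins and ends with $C_1$ and contains $C_2$. Given $h$, we can therefore define a mapping $f$ from $\mathbb N$ onto $\{1,2\}$ by requiring the $n$-th block in (2.1) to be $W_{h(n)}$. For $y\in B$ and $x_0=Jy$, we obtain
$$x_n=\big(I\widehat T_{h(n-1)}\cdots\widehat T_{h(0)}(y,L),\,0\big).$$
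Since $I$ is an isometry, (4.5) gives the required estimate with $k=1$.

Now let the $T_i$ be averaged. Choose $k$ so large that Lemma 4.7 applies to all of them, and let $F_{i,1},\dots,F_{i,k}$ be the factors associated with $T_i$. Apply the case already proved to the $km$ operators $F_{i,j}$ on $\mathcal H\times\mathcal H$ and the bounded set $B\times\{0\}$. Given $h$, use these operators in the order
$$F_{h(0),1},\dots,F_{h(0),k},\ F_{h(1),1},\dots,F_{h(1),k},\ \dots$$
The first $kn$ of them send $(y,0)$ to $(T_{h(n-1)}\cdots T_{h(0)}y,0)$. It remains to compose the resulting affine isometry with $y\mapsto(y,0)$. ∎

**Proof of Corollary 3.4.** For a subspace and a cone, there are at most $2^r$ distinct operators $S_n$. They are firmly nonexpansive and fix the origin. Thus (ii) implies (i).

Assume (i), and let $y_n=T_{h(n-1)}\cdots T_{h(0)}y$ be a weakly divergent sequence. It is bounded, so there is a unit vector $v$ with
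$$\delta:=\limsup_n\langle y_n,v\rangle-\liminf_n\langle y_n,v\rangle>0.$$
Apply Theorem 3.3 with $B=\{y\}$ and $\varepsilon=\delta/3$, and let $A$ be the linear part of $J$. For all $n$, the number $\langle x_{kn}-J0,Av\rangle$ differs from $\langle y_n,v\rangle$ by at most $\delta/3$. Hence $\{x_n\}$ does not converge weakly. ∎

**Proof of Corollary 3.5.** Let $T$ be firmly nonexpansive, assume that $y_*=0$, and let $y_0,\dots,y_n$ be given by (3.2). Run the same scheme for $S=\mathcal T_{K_{T,L},\Delta}$, starting at $Jy_0$, with $J$ as in Theorem 3.1. By (4.2), $J0\in\operatorname{Fix}(S)$. Also, $\|Jy_0-J0\|=\|y_0\|$.

Suppose that, for large $L$, the $k$-th iterate has the form $(x,t,0,0)$, where $x\to y_k$ and $t-L\to0$ as $L\to\infty$. This is true for $k=0$. Put $(x',t'):=\widehat T(x,t)$. By (4.2),
$$0\le t'-t\le\frac{\|x\|^2}{2t}\to0.$$
So $t'/L\to1$, and (4.2) gives $x'\to Ty_k$. The $k$-th residual $(x-x',t-t',0,0)$ therefore tends to $(y_k-Ty_k,0,0,0)$.

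By (3.2) and induction, these assertions hold for all $k\le n$. The assumed bound says that the $n$-th residual has norm at most $c\|y_0\|$. Letting $L\to\infty$, we obtain $\|y_n-Ty_n\|\le c\|y_0\|$. ∎
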